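# OPTIMALITY OF PRIMAL-DUAL FEEDBACK UNDER DUALITY-GAP DESCENT AND GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu's rates for the primal-dual steepest descent algorithm follow from one descent condition: a step of length $2\theta$ improves the primal or dual objective by at least $\theta$ times a duality gap. We determine how much any method can guarantee under this condition, for fully quadratic problems of unrestricted dimension and $0<\theta\le 1/2$. Among deterministic methods that use only function values and $N$ rounds of best responses, the optimal worst-case reduction of the duality gap is exactly
$$\frac{(2-\theta)(1-\theta)^{N-1}}{2+(-1)^N\theta(1-\theta)^{N-1}}.$$
A staggered form of feedback attains this ratio. For $N=2$ and $N=3$ it equals Zhu's estimates for backward feedback and for his third update scheme. We also treat the stronger quadratic growth condition from which Zhu derives descent. When it holds in both the primal and the dual with constant $\Gamma$, the same methods need $(4-o(1))\Gamma^2\ln(1/\varepsilon)$ rounds in the worst case to reduce the gap by a factor $\varepsilon$, as $\Gamma\to\infty$. Backward feedback matches this bound, including the constant 4.

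**Keywords.** Extended linear-quadratic programming, primal-dual feedback, conditional gradient method, growth property, lower complexity bound.

## 1. Introduction.

The primal-dual steepest descent algorithm (PDSD) of Zhu and Rockafellar [1] runs a primal and a dual iteration side by side and lets each restart the other. Zhu [2] found that the timing of these restarts affects the provable rate, and he obtained successively better estimates for three update schemes. We ask how far such improvements can go.

Let $U$ and $V$ be nonempty convex polyhedra, and let
$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru. \tag{1.1}$$
All problems in this paper are *fully quadratic*, which means that $P$ and $Q$ are symmetric and positive definite. The primal and dual problems are

$(\mathcal P)$ minimize $f(u):=\max_{v\in V}L(u,v)$ over $u\in U$,

$(\mathcal Q)$ maximize $g(v):=\min_{u\in U}L(u,v)$ over $v\in V$.

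Their optimal values agree. The *best responses* and the coupling constant are
$$F(u)=\operatorname*{argmax}_{v\in V}L(u,v),\qquad G(v)=\operatorname*{argmin}_{u\in U}L(u,v),\qquad \gamma=\|Q^{-1/2}RP^{-1/2}\|.$$
For $u\in U$, $v\in V$ and $\alpha\in[0,1]$, put
$$u_\alpha=(1-\alpha)u+\alpha G(F(u)),\qquad \Delta(u)=f(u)-g(F(u)),$$
$$v_\alpha=(1-\alpha)v+\alpha F(G(v)),\qquad \Delta(v)=f(G(v))-g(v).$$

A problem belongs to the *growth class* $\mathcal G(\Gamma)$ if, for all such $u,v,\alpha$,
$$f(u_\alpha)-f(u)\le(-\alpha+\Gamma^2\alpha^2)\Delta(u),\qquad g(v)-g(v_\alpha)\le(-\alpha+\Gamma^2\alpha^2)\Delta(v). \tag{1.2}$$
For $0<\theta\le\frac12$, it belongs to the *descent class* $\mathcal D(\theta)$ if, for all $u\in U$ and $v\in V$,
$$f(u_{2\theta})-f(u)\le-\theta\Delta(u),\qquad g(v)-g(v_{2\theta})\le-\theta\Delta(v). \tag{1.3}$$
Condition (1.3) says that the step $2\theta$ always passes the test in Zhu's adaptive step length rule. Clearly $\mathcal G(\Gamma)\subset\mathcal D(1/(4\Gamma^2))$ when $\Gamma^2\ge\frac12$.

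With *backward feedback*, PDSD replaces $u$ by the better of $u_{2\theta}$ and $G(v)$, and treats $v$ symmetrically. Zhu's *third scheme*, which he credits to a referee, uses perfect line searches from both $u$ and $G(v)$, and likewise in the dual.

**Theorem 1.1** [2] (known estimates).

(a) *Every fully quadratic problem belongs to $\mathcal G(\gamma)$.*

(b) *On $\mathcal D(\theta)$, one iteration multiplies the duality gap $f(u)-g(v)$ by at most*
$$\frac{1-\theta}{1+\theta}\quad\text{with backward feedback},\qquad \frac{(1-\theta)^2}{1+\theta^2}\quad\text{with the third scheme}.$$

Part (a) is [2, Lemma 2.4], whose argument goes back to Rockafellar and Wets [3]. Part (b) is stated in [2, Theorem 3.1(b) and Section 4] with $\theta$ determined by $\gamma$, but its proof uses only (1.3).

The step $u\mapsto u_\alpha$ is now known as a generalized conditional gradient step; see Bach [4]. The primal half of (1.2) is the affine invariant $(2,1)$-growth property of Peña [5], with $M=2\Gamma^2$. Under that half alone, Peña obtains the ratio $1-1/(4\Gamma^2)$ per step when $\Gamma^2\ge\frac12$. Backward feedback doubles this exponent to first order.

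It matters which parameter is held fixed. In terms of $\gamma$, the method of Chambolle and Pock [6], which uses proximal steps, improves the order $\gamma^2$ to $\gamma$. Zhang, Hong and Zhang [7] prove a lower bound of that order. Chen and Xu [8] accelerate generalized conditional gradient steps near a nondegenerate solution. These results do not settle the complexity in terms of $\Gamma$ or $\theta$, because a problem can belong to $\mathcal G(\Gamma)$ with $\Gamma$ far below $\gamma$.

The closest lower bounds that we know concern other classes. Those of Lan [9] and of Grimmer and Liu [10] for linear minimization oracles give sublinear rates. Dragomir, Taylor, d'Aspremont and Bolte [11] rule out acceleration of the $O(1/N)$ rate under relative smoothness. Drori and Taylor [12] give exact bounds for smooth strongly convex minimization. We know of no matching lower bound under (1.2) or (1.3).

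Section 2 specifies the admissible methods and introduces a staggered update scheme. Section 3 proves that this scheme is exactly optimal on $\mathcal D(\theta)$ for every number of rounds, and that both ratios in Theorem 1.1(b) are exactly optimal there. Section 4 proves that the exponent of backward feedback remains optimal on the smaller class $\mathcal G(\Gamma)$ as $\Gamma\to\infty$. The lower bounds are for deterministic methods that see only best responses and function values, in sufficiently high dimension. Section 5 discusses their scope.

## 2. Best-Response Methods and Staggered Feedback.

**Definition 2.1** (methods). An *$N$-round method* for a class of problems is a deterministic procedure that receives the dimensions and a nonoptimal starting pair $(u^0,v^0)\in U\times V$. It obtains all further information in two ways.

- In each of $N$ rounds it names a batch of points, feasible or not, and then receives their images under $F$ or $G$.
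- At any time it may name two points and receive the restriction of $f$ or $g$ to the segment between them.

Finally it names an output $(u,v)\in U\times V$. The total number of named points may have any finite bound that is independent of the problem and its dimensions. The *gap ratio* is
$$\frac{f(u)-g(v)}{f(u^0)-g(v^0)}.$$

Thus function values and perfect line searches cost no rounds, and memory, extrapolation and parallel evaluation are allowed. One iteration with backward feedback is a 2-round method. One iteration of the third scheme is a 3-round method, since it requires $G(F(G(v)))$ and $F(G(F(u)))$.

The following scheme starts a new step in every round, before the previous step has been completed.

**Primal-Dual Steepest Descent with Staggered Feedback.**

*Step 0 (initialization).* Take $u^0\in U$ and $v^0\in V$, and set $t:=0$.

*Step 1 (one round).* Evaluate $F(u^t)$ and $G(v^t)$. If $t\ge1$, also evaluate $G(F(u^{t-1}))$ and $F(G(v^{t-1}))$.

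*Step 2 (update).* Omitting the last candidates when $t=0$, choose
$$u^{t+1}\in\operatorname{argmin}\{f(u)\mid u=u^t,\ G(v^t),\ \text{or }(u^{t-1})_{2\theta}\},$$
$$v^{t+1}\in\operatorname{argmax}\{g(v)\mid v=v^t,\ F(u^t),\ \text{or }(v^{t-1})_{2\theta}\}.$$
Increase $t$ by 1 and return to Step 1.

Perfect line searches may replace the fixed steps, in which case $\theta$ need not be known.

Define $c_0=c_1=1$ and $(1-\theta)c_{j+2}=c_j+\theta c_{j+1}$. The characteristic roots are $1/(1-\theta)$ and $-1$, so
$$c_j=\frac{2(1-\theta)^{1-j}+(-1)^j\theta}{2-\theta},\qquad c_{j+1}-c_j=\frac{2\theta\,[(1-\theta)^{-j}-(-1)^j]}{2-\theta}.$$
In particular $c_1<c_2<\cdots$. Put
$$r_N(\theta):=\frac1{c_N}=\frac{(2-\theta)(1-\theta)^{N-1}}{2+(-1)^N\theta(1-\theta)^{N-1}}. \tag{2.1}$$
The first three values are
$$r_1=1,\qquad r_2=\frac{1-\theta}{1+\theta},\qquad r_3=\frac{(1-\theta)^2}{1+\theta^2}. \tag{2.2}$$

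**Theorem 2.2** (convergence with staggered feedback). *On $\mathcal D(\theta)$, the gap ratio after $N\ge1$ rounds is at most $r_N(\theta)$.*

*Proof.* Let $\varepsilon_t=f(u^t)-g(v^t)$. Step 2 gives $\varepsilon_{t+1}\le\varepsilon_t$, as well as $g(F(u^t))\le g(v^{t+1})$ and $f(G(v^t))\ge f(u^{t+1})$. By (1.3),
$$f(u^{t+2})\le f(u^t)-\theta[f(u^t)-g(v^{t+1})],\qquad g(v^{t+2})\ge g(v^t)+\theta[f(u^{t+1})-g(v^t)].$$
Subtracting, we get $(1-\theta)\varepsilon_t\ge\varepsilon_{t+2}+\theta\varepsilon_{t+1}$. Induction on $j$ now gives $\varepsilon_{N-j}\ge c_j\varepsilon_N$ for $0\le j\le N$. ∎

Both lower bounds use the rotation argument of Nemirovsky and Yudin [13], in the zero-chain form of Carmon, Duchi, Hinder and Sidford [14]. Assign a nonnegative integer *depth* to each primal and dual coordinate. In either space, let $H_t$ be the span of the coordinates of depth at most $t$. We call a problem with starting pair $(0,0)$ an *$N$-chain* if $F$ and $G$ map $H_t$ into $H_{t+1}$ for $0\le t<N$.

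**Lemma 2.3** (reduction to chains). *Suppose that every feasible pair in $H_N\times H_N$ has gap ratio at least $r$ in an $N$-chain belonging to $\mathcal D(\theta)$ or $\mathcal G(\Gamma)$. Then every $N$-round method has gap ratio at least $r$ on some problem in the same class with the same $\gamma$.*

*Proof.* For matrices $A_1,A_2$ with orthonormal columns, consider the problem on $A_1U\times A_2V$ with Lagrangian
$$L(A_1^Tu,A_2^Tv)+\tfrac12(|u|^2-|A_1^Tu|^2)-\tfrac12(|v|^2-|A_2^Tv|^2).$$
It is fully quadratic, belongs to the same class and has the same $\gamma$. Its response to $u$ is $A_2F(A_1^Tu)$, and its primal objective is $f(A_1^Tu)+\frac12(|u|^2-|A_1^Tu|^2)$. The dual formulas are analogous.

We choose the columns while the method runs. Columns of depth 0 are chosen at the start. For $1\le t\le N$, columns of depth $t$ are chosen just after the batch of round $t$ is named. The remaining columns are chosen after the output is named. Each column is taken orthogonal to all earlier columns and all points named so far in its space. This is possible in sufficiently high dimension.

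Suppose a primal point $u$ is named after exactly $t$ rounds have been answered. Then $A_1^Tu$ lies in $H_t$ and is determined by the columns already chosen. Function values on a named segment are therefore determined. If $t<N$, the response to $u$ is determined once the columns of depth $t+1$ are chosen. The same holds for dual points. All answers are thus consistent with the final problem, and the output corresponds to a feasible pair in $H_N\times H_N$. ∎

We describe both examples as games. Given a *score* $S(x,x')$ of a strategy $x$ against an opposing strategy $x'$, put
$$\Pi(x|x')=S(x,x')-S(x',x),\qquad \varphi(x')=\max_x\Pi(x|x'),\qquad L(u,v)=\Pi(v|u).$$
Then $f=\varphi$ and $g=-\varphi$. An additive constant in $L$ affects neither responses nor gaps.

The primal and dual conditions can now be checked together. From here on, $u$ denotes a feasible strategy of either player, $y$ the response to $u$, and $s$ the response to $y$. We write
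$$u_\alpha=(1-\alpha)u+\alpha s,\qquad \Delta=\varphi(u)+\varphi(y).$$

## 3. The Exact Minimax Ratio under the Descent Condition.

**Theorem 3.1** (exact optimality). *Let $0<\theta\le\frac12$, $N\ge1$ and $r<r_N(\theta)$. Every $N$-round method has gap ratio greater than $r$ on some problem in $\mathcal D(\theta)$. Consequently, the least worst-case gap ratio of an $N$-round method on $\mathcal D(\theta)$ is exactly $r_N(\theta)$.*

By (2.2), backward feedback is therefore an optimal 2-round method on $\mathcal D(\theta)$, and the third scheme is an optimal 3-round method.

*Proof.* For small $\sigma>0$, set $\beta_{N+1}=0$, $\beta_N=1$, $\beta_{N-1}=1+\sigma$, and
$$(1-\theta)\beta_k=\beta_{k+2}+\theta\beta_{k+1}+\sigma\qquad(0\le k\le N-2).$$
As $\sigma\to0$ we have $\beta_k\to c_{N-k}$ for $k\le N$. We can therefore fix $\sigma$ so that $\beta_N/\beta_0>r$ and
$$\beta_0>\cdots>\beta_N,\qquad \beta_{k+2}<(1-\theta)\beta_k-\theta\beta_{k+1}\quad(0\le k\le N-1). \tag{3.1}$$
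The case $k=N-1$ uses $\theta\le\frac12$.

*The problem.* Each player chooses $x=(z,a)$, with coordinates indexed by $0,\dots,N$, subject to
$$0\le z_j\le1,\qquad a_j\ge0,\qquad \sum_ja_j\le1.$$
One may regard $z_j$ as a defense of position $j$ and $a_j$ as an attack on the opponent's position $j$. We use the conventions $z_{-1}=1$ and $z_{N+1}=0$. For small $\tau\in(0,\frac12)$, let
$$S(x,x')=\sum_{j=0}^N\Big[\beta_ja_j(1-z'_j)-\frac\tau2a_j^2+\tau^{2j+1}\Big(z_jz'_{j-1}-\frac\tau4z_j^2\Big)\Big].$$
This problem is fully quadratic. The maximization of $\Pi(\cdot|x')$ separates into one problem for $a$ and one for each $z_j$, with
$$\frac{\partial\Pi}{\partial a_j}=\beta_j(1-z'_j)-\tau a_j,\qquad
\frac{\partial\Pi}{\partial z_j}=\beta_ja'_j+\tau^{2j+1}\Big(z'_{j-1}-\frac\tau2z_j-\tau^2z'_{j+1}\Big). \tag{3.2}$$
For feasible $x'$, it follows that
$$z'_{j-1}\ge\tau\quad\Longrightarrow\quad\text{the response has }z_j=1. \tag{3.3}$$

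Put $\Lambda(x)=\max_{0\le j\le N}\beta_j(1-z_j)$. The terms containing $\tau$ contribute at most $4\tau$ to $|\Pi|$. Without them, it is optimal to defend every position and attack the most profitable one. Hence
$$|\varphi(x)-\Lambda(x)|\le4\tau\qquad\text{for feasible }x. \tag{3.4}$$

*The descent condition.* Let $u=(z,a)$ be feasible, and let $k\le N+1$ be the first index with $z_k<\tau$.

Suppose first that $k\le N-1$. By (3.3), the defenses of $y$ equal 1 through position $k$, and those of $s$ equal 1 through position $k+1$. Thus
$$\Lambda(u)\ge(1-\tau)\beta_k,\qquad \Lambda(y)\le\beta_{k+1},\qquad \Lambda(u_{2\theta})\le\max\{(1-2\theta)\Lambda(u),\ \beta_{k+2}\}.$$
It follows that $(1-\theta)\Lambda(u)-\theta\Lambda(y)-\Lambda(u_{2\theta})$ is at least
$$\min\big\{\theta[(1-\tau)\beta_k-\beta_{k+1}],\ (1-\theta)(1-\tau)\beta_k-\theta\beta_{k+1}-\beta_{k+2}\big\}.$$
By (3.1), this exceeds $8\tau$ for every $k\le N-1$ when $\tau$ is small. Then (3.4) gives $\varphi(u_{2\theta})\le\varphi(u)-\theta\Delta$.

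Suppose next that $k\ge N$. Then $y=(\mathbf 1,\hat a)$ for some $\hat a$. The response to any feasible strategy of this form is $\bar x=(\mathbf 1,0)$. Therefore
$$s=\bar x,\qquad \varphi(\bar x)=0,\qquad \varphi(y)=\frac\tau2|\hat a|^2.$$
Scaling $\hat a$ down cannot improve $y$, so $\sum_j\beta_j\hat a_j(1-z_j)\ge\tau|\hat a|^2$. Also $\Pi(\bar x|u)=-\Pi(u|\bar x)\ge0$. Hence
$$\varphi(u)=\Pi(\bar x|u)+\sum_j\beta_j\hat a_j(1-z_j)-\frac\tau2|\hat a|^2\ge\varphi(y).$$
By convexity, $\varphi(u_{2\theta})\le(1-2\theta)\varphi(u)\le\varphi(u)-\theta\Delta$. The problem thus belongs to $\mathcal D(\theta)$.

*The chain property.* Give $z_j$ and $a_j$ depth $j+1$. Let $x'\in H_t$ with $t<N$, feasible or not, and let $j>t$. By (3.2), the response has $z_j=0$. It also has $a_j=0$ when $\tau$ is small, because moving weight from $a_j$ to $a_t$ raises the payoff at a rate of at least $\beta_t-\beta_{t+1}-\tau>0$. So the problem is an $N$-chain.

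Every point of $H_N$ has $z_N=0$. By (3.4), every feasible pair in $H_N\times H_N$ has gap ratio at least $(\beta_N-4\tau)/(\beta_0+4\tau)$, which exceeds $r$ for small $\tau$. Lemma 2.3 gives the lower bound, and Theorem 2.2 gives the matching upper bound. ∎

## 4. The Optimal Exponent under the Growth Condition.

The preceding proof checks only one step length. Condition (1.2) controls the whole segment, starting from every feasible point, and so might permit a faster method. We show that it does not improve even the leading constant.

**Theorem 4.1** (lower bound under growth). *For each $\lambda\in(0,1)$ there are constants $\Gamma_\lambda$ and $C_\lambda$ with the following property. If $\Gamma\ge\Gamma_\lambda$ and $N\ge1$, then every $N$-round method has gap ratio at least*
$$\Big(1-\frac{1+\lambda}{4\Gamma^2}\Big)^N$$
*on some problem in $\mathcal G(\Gamma)$ with $\gamma\le C_\lambda\Gamma^2$.*

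We start from a game in which the higher of two chosen levels wins. Such games are a familiar obstacle for best-response methods; see Zhang and Sandholm [15]. In ours the prize decreases geometrically with the winning level, so a response goes at most one level beyond the opponent.

The difficulty is that a response may nearly tie with a higher level. A very short step can then change the response and violate (1.2). To prevent this, we pay a bonus on a small initial amount of mass at each level. A response then puts a little mass on each nearly tied level, and the next response does not stop just below such a level. A weak quadratic term handles ties with distant levels.

*Parameters.* Let $1/\eta\ge100$ be an integer, and put
$$K=\eta^{-4},\qquad \kappa=\eta^{-7},\qquad \omega=\eta^{10}.$$
Throughout this section, $O(\cdot)$ hides absolute constants and $C$ denotes constants depending only on $\eta$. The number $\delta>0$ is sufficiently small in terms of $\eta$ alone. In particular, $\xi:=(2+K)\delta\le\eta/2$.

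Let $b_i=(1-\delta)^i$ for $0\le i\le n$, where $n\ge2K+2$ is so large that $b_n\le\delta^2b_{N+2}$. Set $b_i=0$ for $i>n$. The primal player owns the even levels in $\{0,\dots,n\}$ and the dual player owns the odd levels. Define
$$\pi_i=\begin{cases}\delta b_i,& i<n-2K-2,\\ \delta b_i+b_n/K,& n-2K-2\le i\le n.\end{cases}$$
If $I$ is either player's set of levels, the extra terms $b_n/K$ sum to at most $2b_n$ over $I$. Moreover,
$$\sum_{l\in I,\ l\ge i}\pi_l\le3b_i,\qquad b_i-b_{i+2}\le2K\pi_i. \tag{4.1}$$

*The problem.* A strategy $x=(m_i,w_i)_{i\in I}$ is feasible if
$$0\le w_i\le m_i,\qquad w_i\le\omega,\qquad \sum_im_i\le1.$$
Here $m_i$ is the mass at level $i$, and $w_i$ is the part that earns the bonus. For every integer $i$, write $M_i=\sum_{l\in I,\,l\le i}m_l$. Primes and superscripts indicate the strategy to which these quantities belong. Let $e_k$ be the strategy with unit mass at level $k$ and $w=0$. Define
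$$\|x\|^2=\eta\sum_{i\in I}\pi_iM_i^2+\delta\kappa\sum_{i\in I}b_iw_i^2,$$
$$S(x,x')=\sum_{i\in I}b_i\Big[m_i(M'_i-\eta)+\delta w_i\big(2-4\eta+K(1-M'_i)\big)\Big]-\tfrac12\|x\|^2. \tag{4.2}$$
The form $\|\cdot\|^2$ is positive definite, so the problem is fully quadratic.

The derivatives of $\Pi(x|x')$ with respect to $m_i$ and $w_i$ are, respectively,
$$d_i=b_i(M'_i-\eta)-\sum_{l>i}b_l(m'_l-\delta Kw'_l)-\eta\sum_{l\in I,\ l\ge i}\pi_lM_l, \tag{4.3}$$
$$h_i=\delta b_i\big(2-4\eta+K(1-M'_i)-\kappa w_i\big). \tag{4.4}$$
For feasible strategies, $0<h_i\le\xi b_i$. Withdrawing mass from level $i$, and lowering $w_i$ if necessary, therefore loses payoff at a rate of at most $d_i+h_i$. With $d_i=m'_i=w'_i=0$ for $i>n$, we also have
$$d_{i+2}-d_i=\big[b_{i+2}m'_{i+1}+b_{i+1}(m'_{i+1}-\delta Kw'_{i+1})\big]-(b_i-b_{i+2})(M'_i-\eta)+\eta\pi_iM_i. \tag{4.5}$$

**Lemma 4.2** (values and supports). *Let $x'$ be feasible and let $x$ be its response.*

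(a) $\varphi(x')\ge\frac\eta2\sum_lb_lm'_l\ge0$.

(b) $\varphi(x')\ge b_k(2M'_k-1-3\eta)$ *for every level $k$ of the responding player.*

(c) *If $m_i>0$, then $M'_i\ge\eta/2$. Whenever $M'_i\ge\eta/2$, we have $b_i\le4\varphi(x')/\eta^2$.*

*Proof.* Since $\xi\le\eta/2$, every feasible $\tilde x$ satisfies
$$S(x',\tilde x)\le\sum_lb_lm'_l(\tilde M_l-\eta/2).$$
Taking $\tilde x=0$ gives (a). Taking $\tilde x=e_k$ gives $S(x',e_k)\le b_k(1-M'_k)$, while (4.1) gives $S(e_k,x')\ge b_k(M'_k-3\eta)$. This proves (b).

If $m_i>0$, optimality requires $0\le d_i+h_i\le b_i(M'_i-\eta/2)$. Finally, (a) implies $\varphi(x')\ge\frac\eta2b_iM'_i$. This proves (c). ∎

Take $(e_0,e_1)$ as the starting pair. It is the origin in the coordinates $1-M_i$ and $w_i$, $i\in I$. Give $1-M_i$ depth $i+1$, and give $w_i$ depth $\max\{i-1,0\}$. Then $H_t$ consists of the strategies, feasible or not, that have total mass 1 and satisfy $m_i=w_i=0$ for $i>t+1$.

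**Lemma 4.3** (slow progress). *The problem is an $N$-chain with $\gamma\le C/\delta$. Every feasible pair in $H_N\times H_N$ has gap ratio at least $(1-O(\eta\delta))(1-\delta)^N$.*

*Proof.* Let $x'\in H_t$ with $t<N$, and let $k$ be the responding player's level in $\{t+1,t+2\}$. All entries of $x'$ lie below level $k$. For $i\ge k$, therefore,
$$d_i=(1-\eta)b_i-\eta\sum_{l\in I,\ l\ge i}\pi_lM_l,\qquad 0<h_i\le2(1-2\eta)\delta b_i.$$
Since $d_k\ge(1-4\eta)b_k>0$, the response has total mass 1. For $i\ge k+2$ in $I$, we have $\sum_{l\in I,\,k\le l<i}\pi_l\le b_k-b_i+2b_n$. Hence
$$d_k-d_i-h_i\ge(1-2\eta)\big(b_k-(1+2\delta)b_i\big)-2\eta b_n\ge(1-2\eta)\delta^2b_k-2\eta b_n>0.$$
Any mass at level $i$ could profitably be moved to level $k$. The response thus lies in $H_{t+1}$.

The bilinear part of $S$ is $\sum_ib_i(M_i-M_{i-2}-\delta Kw_i)M'_{i-1}$. By the Cauchy–Schwarz inequality and $\pi_i\ge\delta b_i$, its absolute value is at most $(C/\delta)\|x\|\|x'\|$. Hence $\gamma\le C/\delta$.

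We turn to the gaps. The sum of $\pi_l$ over $l=k,k+2,\dots$ equals $b_k/(2-\delta)+O(b_n)$. For $k\le N+1$, this gives
$$\Pi(e_{k+1}|e_k)=(\chi+O(\eta\delta))b_k,\qquad \chi:=(1-\eta)(1-\delta)+\eta+\frac{\eta\delta}{2(2-\delta)}\ge\frac12.$$
For $k=0,1$, the first paragraph and Lemma 4.2(c) show that the response to $e_k$ has unit mass at level $k+1$. Its bonus is at most $2\delta\omega b_k$. The initial gap is therefore $(\chi+O(\eta\delta))(b_0+b_1)$.

Now let $x'\in H_N$ be feasible, and let $k$ be its owner's level in $\{N,N+1\}$. Since $\|x'\|\ge\|e_k\|$, formula (4.2) gives
$$\Pi(e_{k+1}|x')-\Pi(e_{k+1}|e_k)\ge\sum_{l\le k}\big[\eta(b_l-b_k)m'_l-\xi b_lw'_l\big]\ge\sum_{l\le k}w'_l\big[\eta(b_l-b_k)-\xi b_l\big].$$
A term in the last sum can be negative only if $b_l<2b_k$ and
$$(k-l)\delta b_k\le b_l-b_k<2\xi b_k/\eta.$$
There are $O(\eta^{-5})$ such levels, and each contributes at least $-2\omega\xi b_k=-O(\eta^6\delta)b_k$. Thus $\varphi(x')\ge(\chi-O(\eta\delta))b_k$. Adding the bounds for the two players and dividing by the initial gap completes the proof. ∎

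**Lemma 4.4** (growth at every feasible point). *There is an absolute constant $C_0$ such that the problem belongs to $\mathcal G(\Gamma)$ with $\Gamma^2=(1+C_0\eta)/(4\delta)$.*

*Proof.* Fix a feasible $u$ of either player and $\alpha\in[0,1]$. Let $v$ be the response to $u_\alpha$, and let $I$ be the set of levels of $y$ and $v$. Put
$$D=\Pi(y|u)-\Pi(v|u),\qquad E=\Pi(v|s)-\Pi(y|s).$$
Since $\Pi(v|\cdot)$ is convex and $\Pi(y|s)=-\varphi(y)$,
$$\varphi(u_\alpha)\le\varphi(u)-\alpha\Delta+\alpha E-(1-\alpha)D. \tag{4.6}$$
Since $y$ maximizes the quadratic $\Pi(\cdot|u)$,
$$D=\sigma+\tfrac12\|v-y\|^2,\qquad \sigma:=-\nabla\Pi(y|u)\cdot(v-y)\ge0. \tag{4.7}$$

*Step 1 (the main term of $E$).* Let $B=4\Delta/\eta^2$. By Lemma 4.2(c), every level carrying mass in $y$ or $s$ has $b_i\le B$. The same holds for $v$. Indeed, $m^v_i>0$ implies $M_i^{u_\alpha}\ge\eta/2$, so either $M^u_i\ge\eta/2$ or $s$ has mass below level $i$.

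Put $X_i=M^y_i-M^v_i$ and
$$Z=\sum_{i\in I}\big(\pi_i|X_i|+\delta b_i|w^v_i-w^y_i|\big).$$
Only levels with $b_i\le B$ contribute to $Z$. By (4.1), (4.7) and the Cauchy–Schwarz inequality,
$$Z\le C\min\{\Delta,\sqrt{\Delta D}\}. \tag{4.8}$$

Evaluate $d_i$ and $h_i$ at $y$ against $s$. Concavity and summation by parts give
$$E\le\sum_{i\in I}(d_{i+2}-d_i)X_i+\sum_{i\in I}h_i(w^v_i-w^y_i).$$
The bracket in (4.5) lies between 0 and $2b_{i+1}m^s_{i+1}$. By (4.1), the other terms of (4.5) have absolute value at most $C\pi_i$. Since $X_i=X_{i+1}$ for $i\in I$, we obtain
$$E\le CZ+2\sum_jm^s_jb_j(X_j)_+. \tag{4.9}$$

We claim that
$$b_j^2(X_j)_+^2\le(1+O(\eta))\frac{\Delta D}{4\delta}\qquad\text{whenever }m^s_j>0. \tag{4.10}$$
Such a level has $j\ge1$ by Lemma 4.2(c). If $j>n-2K-2$, then $\pi_{j-1}\ge b_n/K\ge b_j/(2K)$. In this case (4.7) and $b_j\le B$ give $b_j^2X_j^2\le C\Delta D$, which implies (4.10).

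For the remaining case $j\le n-2K-2$, put
$$W=\{j+1,j+3,\dots,j+2K-1\},\qquad k=j+2K+1.$$
All these levels belong to $I$, and $b_k\ge(1-\eta)b_j$.

*Step 2 (the bonus caps of $y$ are inactive on $W$).* Suppose that $m^y_i\ge\omega$ for some $i\in W$. Evaluate the derivatives at $s$ against $y$, and sum (4.5) from level $j$ to level $i-1$. For small $\delta$,
$$d_{i+1}-d_j\ge b_{i+1}\omega-(b_j-b_{i+1})\ge\big[(1-2K\delta)\omega-2K\delta\big]b_j>\xi b_j\ge h_j.$$
Moving mass from level $j$ to level $i+1$ would improve $s$, a contradiction. Hence $w^y_i\le m^y_i<\omega$ on $W$.

*Step 3 (the cost of moving mass past level $j$).* Define $\tilde v$ by raising $w^v_i$ to $m^v_i$ for every $i\in W$. It satisfies all constraints except possibly the caps on $W$. By Step 2, $\tilde v-y$ is a feasible direction at $y$. Evaluating $h_i$ at $y$ against $u$, we conclude from optimality that
$$\sigma\ge\sum_{i\in W}h_i(m^v_i-w^v_i).$$
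By (4.4), we have $h_i\ge(1-\eta)\delta b_j\rho$ on $W$, where
$$\rho=2-5\eta+K(1-M^u_k).$$

Set
$$x_1=\sum_{i\in W}(m^v_i-w^v_i),\qquad x_2=\sum_{i\in W}|w^v_i-w^y_i|,\qquad x_3=(X_j-x_1-x_2)_+.$$
Because $m^y\ge w^y$, each of the $K$ levels $i\in W$ has $X_i\ge X_j-x_1-x_2$, and hence $|X_i|\ge x_3$. Using (4.7) and $\kappa/K=\eta K=\eta^{-3}$, we get
$$D\ge(1-\eta)\delta b_j\Big[\rho x_1+\frac{x_2^2+x_3^2}{2\eta^3}\Big].$$

Let $\mu=M^y_j\in[\eta/2,1]$ and $\hat x_1=\min\{x_1,\mu\}$. Since $X_j\le\mu$, we have $(X_j)_+\le\hat x_1+x_2+x_3$. Also $x_1\ge\hat x_1^2/\mu$. The Cauchy–Schwarz inequality now yields
$$b_j^2(X_j)_+^2\le\Big(\frac{\mu b_j}{\rho}+4\eta^3b_j\Big)\frac{D}{(1-\eta)\delta}. \tag{4.11}$$

*Step 4 (comparison with the gap).* Since $b_j\le B$, we have $4\eta^3b_j\le16\eta\Delta$. It remains to bound $\mu b_j/\rho$.

If $M^u_k\le1-\eta$, then $\rho\ge\eta^{-3}$, and so $\mu b_j/\rho\le4\eta\Delta$.

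If $M^u_k>1-\eta$, Lemma 4.2(a) and (b) give
$$\varphi(u)\ge(1-5\eta)b_k\ge(1-6\eta)b_j,\qquad \varphi(y)\ge\max\{0,\ (2\mu-1-3\eta)b_j\}.$$
Thus $b_j\le\Delta/(1-6\eta)$ and $2\mu b_j\le\Delta+9\eta b_j$. As $\rho\ge2-5\eta$, it follows that $\mu b_j/\rho\le(1+O(\eta))\Delta/4$.

In both cases (4.11) proves (4.10).

*Step 5 (conclusion).* By (4.8)–(4.10), and because $b_j(X_j)_+\le B$ on the support of $s$, we have for small $\delta$
$$E\le(1+O(\eta))\sqrt{\Delta D/\delta}\qquad\text{and}\qquad E\le C\Delta.$$
If $\alpha\le\eta$, we use the first bound and maximize over $D\ge0$ to get
$$\alpha E-(1-\alpha)D\le(1+O(\eta))\frac{\alpha^2\Delta}{4\delta}.$$
If $\alpha>\eta$, the second bound gives $\alpha E\le C\alpha^2\Delta/\eta\le\alpha^2\Delta/(4\delta)$. Substitution in (4.6) proves (1.2) for both players. ∎

*Proof of Theorem 4.1.* Put $\delta=(1+C_0\eta)/(4\Gamma^2)$. The smallness requirements on $\delta$ hold once $\Gamma$ exceeds a threshold depending only on $\eta$. By Lemmas 4.3 and 4.4, the problem is an $N$-chain in $\mathcal G(\Gamma)$ with $\gamma\le C\Gamma^2$. Its feasible pairs in $H_N\times H_N$ have gap ratio at least
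$$(1-O(\eta\delta))(1-\delta)^N\ge\Big(1-\frac{1+O(\eta)}{4\Gamma^2}\Big)^N.$$
Choose $\eta$ small in terms of $\lambda$ and apply Lemma 2.3. ∎

**Corollary 4.5** (number of rounds). *Let $N(\Gamma,\varepsilon)$ be the least $N$ for which some $N$-round method guarantees gap ratio at most $\varepsilon$ on $\mathcal G(\Gamma)$. As $\Gamma\to\infty$, uniformly in $\varepsilon\in(0,1)$,*
$$(4-o(1))\,\Gamma^2\ln(1/\varepsilon)\le N(\Gamma,\varepsilon)\le4\Gamma^2\ln(1/\varepsilon)+2.$$
*PDSD with backward feedback achieves the upper bound.*

*Proof.* The lower bound follows by taking logarithms in Theorem 4.1. For the upper bound, apply Theorem 1.1(b) with $\theta=1/(4\Gamma^2)$. Each iteration uses two rounds, and $(1-\theta)/(1+\theta)\le e^{-2\theta}$. ∎

## 5. Other Update Schemes and the Scope of the Bounds.

Any scheme built from best responses, line searches and restarts falls under Definition 2.1, provided it is deterministic and names a bounded number of points. Theorem 3.1 therefore gives the exact limit for all such schemes under (1.3). Since $c_{j+2}>c_2c_j$ for $j\ge1$, staggered feedback has a strictly better guarantee over $2\nu$ rounds than the bound $r_2^\nu$ for backward feedback when $\nu\ge2$. It uses about twice as many best responses, however, and the gain disappears to first order as $\theta\to0$.

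The lower bounds concern the classes $\mathcal D(\theta)$ and $\mathcal G(\Gamma)$. They do not assert optimality on the smaller class of problems with $\gamma\le\Gamma$. They show that a first-order improvement of Zhu's exponent, within the present model, must use some consequence of a bound on $\gamma$ beyond (1.2). We have not determined the exact ratio on $\mathcal G(\Gamma)$ for fixed $\Gamma$, and we have not treated randomized methods or fixed dimension.
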